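# Blind Phaseless Short-Time Fourier Transform Recovery for Arbitrary Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bendory, Edidin and Eldar showed that a generic signal of length $N$ and a generic window of length $W\le N$ are determined, up to trivial ambiguities, by $O(N)$ magnitudes of their short-time Fourier transform. We determine how far the genericity assumption can be relaxed. Since a sparse pair may be ambiguous even when everything is measured, we ask only that the selected measurements determine all the others.

Let $L<W$ be the step size, let $N\ge 2W$, and allow the frequencies to be chosen freely in each section. To handle generic pairs on every support, order $N+N\sqrt W/L$ measurements are necessary and sufficient. For $L=1$ and all sufficiently large $W$, the threshold is exact: the number of frequencies needed per section is the largest size of a Sidon set (Golomb ruler) in $\{0,\dots,W-1\}$. To handle all pairs simultaneously, order $NW/L$ measurements are needed, which is a constant fraction of the complete data.

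The lower bounds hold for every choice of frequencies. The upper bounds can be attained on the discrete Fourier grid when $N$ is large in terms of $W$.

## I. Introduction

In phase retrieval, a signal has to be inferred from the absolute values of its Fourier transform. In one dimension these values are not enough, and experiments are designed to supply redundancy. In ptychography, a localized beam is moved across a specimen and a diffraction pattern is recorded at each position. In blind frequency-resolved optical gating (FROG), one laser pulse is gated by delayed copies of another. In both cases the data are magnitudes of a short-time Fourier transform (STFT), and the window is unknown along with the signal.

An early uniqueness result for this problem used quadratically many measurements [3]. Bendory, Edidin and Eldar [1] reduced the number to about $10(N+W)$, with about $10L$ frequencies per section. Bendory, Cheng and Edidin [2] then obtained the bound $4N+2W$ in a periodic model. These theorems concern generic pairs, and [1] points out that this excludes sparse signals.

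For generic bilinear measurements, the exclusion can be removed cheaply. Treating generic sparse pairs costs about one measurement per parameter, and treating all pairs costs about two [4]. We show that the phaseless STFT behaves differently. For $L=1$ and $W$ proportional to $N$, the number of measurements has the following orders.

| Pairs to be handled | Measurements | Reference |
|---|---|---|
| Generic pairs | $N$ | [1] |
| Generic pairs on every support | $N^{3/2}$ | Theorem III.1 |
| All pairs | $N^2$ | Theorem III.3 |

The upper bound in the middle row allows frequencies off the Fourier grid. To our knowledge, no superlinear lower bound was previously known for this model.

The obstruction in the middle row is a window supported on a Sidon set. With such a window, about $\sqrt W$ phases of the signal may be visible in only one section. Most of the paper is devoted to the converse: for $L=1$ and large $W$, no pair is worse than this example, even by one frequency per section.

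Section II describes the model, and Section III states the results and compares them with earlier work. Section IV presents the main tool, a bound on the freedom that remains in some sections when the intensities of the other sections are known. The proofs are in Section V and Appendix B. Appendix A collects the facts from semialgebraic geometry that we use.

## II. Problem formulation

Let $N\ge W>L\ge1$, and extend $x\in\mathbb C^N$ and $w\in\mathbb C^W$ by zero outside $[0,N-1]$ and $[0,W-1]$. Intervals of indices consist of integers. We label a section by its position $t\in L\mathbb Z$ and put

$$
y_t[n]=x[n]w[t-n],\qquad A_t(\eta)=\Big|\sum_n y_t[n]\eta^n\Big|^2,\qquad \eta\in S^1 .
$$

The measurements of [1] are the square roots of the values $A_t(e^{-2\pi\iota k/N})$. We call the family $(A_t)$ the *trace* of $(x,w)$. The trace of a second pair $(x',w')$ is denoted by $(A'_t)$.

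Only the sections with $0\le t\le N+W-2$ can be nonzero. The *length* $\ell_t$ of such a section is the number of $b\in[0,W-1]$ with $t-b\in[0,N-1]$. Any $2\ell_t-1$ distinct frequencies determine $A_t$. A section is *full* if $\ell_t=W$, that is, if $W-1\le t\le N-1$.

A *design* is a family $\Omega=(\Omega_t)$ of finite subsets of $S^1$, one for each section. Its size is $\sum_t|\Omega_t|$.

**Definition II.1.** A design is *sufficient* for $(x,w)$ if every $(x',w')\in\mathbb C^N\times\mathbb C^W$ satisfying $A'_t=A_t$ on $\Omega_t$ for all $t$ has the same trace as $(x,w)$. A design is

- *support-generic* if, for all $P\subset[0,N-1]$ and $Q\subset[0,W-1]$, it is sufficient for a generic pair in the coordinate subspace $\mathbb C^P\times\mathbb C^Q$;
- *universal* if it is sufficient for every pair.

Here, generic means outside the zero set of a nonzero real polynomial. The supports are not assumed to be known, so the competing pair $(x',w')$ is arbitrary. If the trace determines $(x,w)$ up to trivial ambiguities, then sufficiency is the same as recovery up to these ambiguities.

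Our upper bounds give three guarantees at once. In the next definition, "almost every" refers to choosing all frequencies of all sections independently and uniformly in $S^1$.

**Definition II.2.** For given $W$ and $L$, we say that *$K$ frequencies per section suffice* if the following hold.

1. For every $N\ge W$ and every fixed pair, almost every design with $K$ frequencies per section is sufficient for that pair.
2. For every $N\ge W$, almost every such design is support-generic.
3. For all $N\ge N_0(W,L,K)$, some support-generic design has at most $K$ frequencies per section, all of them $N$th roots of unity.

## III. Main results

A set of integers is a *Sidon set*, or a Golomb ruler, if each positive integer is a difference of two of its elements in at most one way. Let $F(W)$ be the largest size of a Sidon subset of $[0,W-1]$. By the classical results of Singer [9] and Erdős and Turán [10],

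$$F(W)=(1+o(1))\sqrt W. \tag{III.1}$$

Our main result identifies $F(W)$ as the exact sampling threshold for unit step size.

**Theorem III.1.** *Let $L=1$.*

1. *If $|\Omega_t|<F(W)$ for even one full section, then there are supports $P,Q$ such that $\Omega$ is insufficient for almost every pair in $\mathbb C^P\times\mathbb C^Q$.*
2. *There is an absolute constant $W_0$ such that $F(W)$ frequencies per section suffice whenever $W\ge W_0$.*

For example, the design of [1] has at most eight frequencies per section when $L=1$. Since $\{0,1,5,12,25,27,35,41,44\}$ is a Sidon set, that design is not support-generic for any $W\ge45$, and no other choice of eight frequencies per section repairs it.

For other step sizes, we obtain bounds that match up to a constant factor. They match asymptotically when $L=o(\sqrt W)$.

**Theorem III.2.** *There is an absolute constant $C$ such that the following hold for all $W>L\ge1$.*

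1. *If $|\Omega_t|<\max\{F(W),2L-1\}$ for some full section, then there are supports on which $\Omega$ is insufficient for almost every pair.*
2. *$\big\lceil\sqrt W+C(L+L^{1/2}W^{1/4})\big\rceil$ frequencies per section suffice.*

Sidon sets are familiar in phase retrieval as the collision-free supports that help to guarantee uniqueness [5]. Here they are the worst case. Ambiguities of the complete STFT magnitude of sparse signals are described in [1], [6]. Our lower bounds do not come from such ambiguities, since Definition II.1 does not ask to resolve them.

By these theorems, each individual pair is handled by a random design with $O(\sqrt W+L)$ frequencies per section. Handling all pairs with one design is much more expensive.

**Theorem III.3.** *Every universal design satisfies, in every section,*

$$|\Omega_t|\ \ge\ 2\max\big\{\lfloor \ell_t/2\rfloor,\ \ell_t-\lceil \ell_t/L\rceil\big\}.$$

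*In particular, for $L=1$ its size is at least $(N-1)(W-1)$.*

Recall that $2\ell_t-1$ frequencies determine $A_t$ with no help from other sections. Thus, for a universal design, the overlap between long sections saves at most about half of the measurements, and at most about a fraction $1/L$ of them.

If $N\ge2W$, then there are at most $2N/L$ sections, and at least $N/(4L)$ of them are full. Summing over the sections gives the following.

**Corollary III.4.** *Let $N\ge2W$. Up to absolute constant factors, the least size of a support-generic design is $N+N\sqrt W/L$, and the least size of a universal design is $NW/L$.*

Hence, with freely chosen frequencies, a linear bound extends to every support exactly when $W=O(L^2)$. It extends to all pairs exactly when $W=O(L)$.

One may wonder whether the lower bounds are caused only by pairs that could not be recovered anyway. For $L=1$ and long signals, we show that they are not. Call $(x,w)$ *identifiable* if every pair with the same trace has the form

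$$x'[n]=c\,\zeta^n x[n+m],\qquad w'[b]=c'\zeta^b w[b-m],\qquad |cc'|=|\zeta|=1,\quad m\in\mathbb Z .$$

These are the scaling, phase and modulation ambiguities of [1], together with opposite shifts, which become possible when boundary entries vanish.

**Proposition III.5.** *Let $L=1$, $W\ge4$ and $N\ge9W$, and let $t$ be a full section.*

1. *If $|\Omega_t|<F(W)$, then there are supports on which almost every pair is identifiable, although $\Omega$ is insufficient for it.*
2. *If $|\Omega_t|<2\lfloor W/2\rfloor$, then $\Omega$ is insufficient for some identifiable pair.*

These effects disappear when the phases are measured. In that case, if $N\ge 2L$, then $2L$ consecutive Fourier coefficients per section determine all the vectors $y_t$, for every pair. This follows from an argument of Roth [11] and of Forbes and Shpilka [12]. Indeed, the matrix $x[a]w[b]-x'[a]w'[b]$ has rank at most two. If $t$ is the first section with $y_t\ne y_t'$, then three nonzero entries of $y_t-y'_t$ in one residue class modulo $L$ would give an invertible triangular $3\times3$ submatrix. Thus $y_t-y'_t$ has at most $2L$ nonzero entries, and $2L$ consecutive Fourier coefficients detect it.

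Several questions remain open. The constants $W_0$ and $N_0$ given by our proof are very large. The upper bounds use different frequencies in different sections, and they say nothing about stability. For $L=1$, a gap of a factor of about two remains for universal designs.

## IV. Recovery from a partially known trace

Suppose that a competing pair has the correct intensity in all sections outside a set $U$. Up to finitely many choices, each of those sections is then known except for one constant phase. The remaining freedom is described by linear equations, of the kind used to study block phases in blind ptychography [7]. In this section we bound that freedom.

Fix $t_0\in L\mathbb Z$ and put

$$
I=L\mathbb Z\cap[t_0,t_0+\tfrac W2],\qquad I^+=L\mathbb Z\cap(t_0-W,t_0+\tfrac{3W}2),\qquad X=\mathbb Z\cap(t_0-2W,t_0+\tfrac{3W}2).
$$

The sections in $I^+$ involve only signal entries indexed by $X$. For $U\subset I^+$, write

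$$V=U\cap I,\qquad u=|U|,\qquad v=|V|.$$

We call $U$ *admissible* if $t_0\in U$ and every closed real interval of length $W/2$ contains at most $v$ points of $U$. Since five such intervals cover $I^+$, an admissible set satisfies $u\le5v$.

Let $P\subset X$ and $Q\subset[0,W-1]$. An *edge* is a pair $(a,b)\in P\times Q$ whose *sum* $a+b$ lies in $I^+$. For $(\varphi,\psi)\in\mathbb R^P\times\mathbb R^Q$, put

$$f_{(a,b)}=\varphi(a)+\psi(b).$$

Let $\Phi$ be the space of those $(\varphi,\psi)$ for which, for each $t\in I^+\setminus U$, the value $f_e$ is the same for all edges $e$ with sum $t$. When there is such an edge, denote this value by $\chi_t$. Let $\Gamma\subset\Phi$ be the subspace on which all the $\chi_t$ vanish. The space $\Phi$ will describe changes of phase, and $\Gamma$ will describe changes of log-modulus.

We regard $\varphi(a)$, $\psi(b)$, $f_e$ and $\chi_t$ as linear functionals on $\Phi$. Let $E$ be the set of edges with sum in $V$, and define:

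- $\rho$, the rank of $\{f_e:e\in E\}$;
- $\rho^\circ$, the rank of the differences $f_e-f_{e'}$, where $e,e'\in E$ have the same sum;
- $\gamma$, the rank of the restrictions of $\{f_e:e\in E\}$ to $\Gamma$.

The number of parameters that can affect the intensities in $V$ is at most

$$D=\gamma+\rho^\circ .$$

The point $(\varphi,\psi)=(1,0)$ of $\Phi$ is annihilated by all the differences but by no $f_e$. Therefore

$$\rho^\circ\le\rho-1\quad\text{if }E\neq\emptyset. \tag{IV.1}$$

**Proposition IV.1.** *There is an absolute constant $C_0$ such that the following hold for all $P,Q$ and all admissible $U$.*

1. *If $v\ge2$, then $D\le v(0.98\sqrt W+C_0L)$.*
2. *If $v=1$, then $D\le\sqrt W+C_0(L+L^{1/2}W^{1/4})$.*
3. *If $v=1$ and $L=1$, then $D\le\max\{F(W)-1,\,20\}$.*

The exact threshold depends on the constant in the first part being smaller than one. It shows that nearby sections cannot all be close to extremal, so that for $L=1$ and large $W$ the worst case is an isolated section.

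**Proposition IV.2.** *Let $K$ be a positive integer such that $D<Kv$ for all $P,Q$ and all admissible $U$. Then $K$ frequencies per section suffice.*

## V. Proofs

### A. Proof of the lower bounds in Theorems III.1 and III.2

Fix a full section $t$.

**Step 1: Phases visible in one section.** Let $S\subset[0,W-1]$ be a Sidon set of size $s=F(W)\ge2$. After translating it and dividing by a common factor, we may assume that $\min S=0$ and $\gcd S=1$. Take $Q=S$ and $P=t-S$, and let $(x,w)$ have exactly these supports.

For $d\ne0$, the nonzero entries of $y_{t+d}$ correspond to the representations of $d$ as a difference of elements of $S$. There is at most one such representation. Hence $A_{t+d}$ depends only on the moduli of the entries of $x$ and $w$.

Let the torus $\mathbb T=(S^1)^{s-1}$ act by rotating the entries $x[t-b]$, $b\in S\setminus\{0\}$. This action changes no intensity other than $A_t$. For $b\in S\setminus\{0\}$, the coefficient of $\eta^b$ in $A_t$ is

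$$x[t]w[0]\,\overline{x[t-b]w[b]}.$$

Thus distinct points of the orbit have distinct traces.

**Step 2: Fewer than $s$ frequencies do not separate the orbit.** We use a parity argument of the kind familiar from global rigidity [13]. Suppose that $|\Omega_t|\le s-1$. By adding frequencies, we may assume equality. The measurements in section $t$ define a real analytic map $H:\mathbb T\to\mathbb R^{s-1}$. We claim that almost every point of $\mathbb T$ shares its image with another point.

Suppose first that the Jacobian determinant vanishes identically. The differential attains its maximal rank on an open set of full measure. By the constant rank theorem, the fibers through this set have positive dimension.

Otherwise, the critical points form a null set, and $H$ is a local diffeomorphism elsewhere. By Sard's theorem, almost every point is then mapped to a regular value. The number of preimages of a regular value is constant modulo two [14]. It is even, because $\mathbb T$ is compact and so $H$ is not surjective. This proves the claim.

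By Fubini's theorem, $\Omega$ is insufficient for almost every pair in $\mathbb C^P\times\mathbb C^Q$.

**Step 3: The bound $2L-1$.** Now take $Q=[0,L-1]$ and $P=t-Q$. Only section $t$ is nonzero. For almost every pair, $w$ has no zero on $Q$ and $A_t$ is strictly positive.

If $|\Omega_t|<2L-1$, then some nonzero real trigonometric polynomial of degree less than $L$ vanishes on $\Omega_t$. Adding a small multiple of it to $A_t$ preserves positivity. By the Fejér–Riesz theorem, the result is the intensity in section $t$ of a pair $(x',w)$ with $x'\in\mathbb C^P$. Hence $\Omega$ is insufficient for $(x,w)$. ∎

### B. Proof of Theorem III.3

Changing the sign of a piece of the signal that never shares a section with the rest does not affect the trace [6]. We modify this observation so that the two pieces share exactly one section.

Put $\ell=\ell_t$. Let $[b_0,b_0+\ell-1]$ be the window indices available in section $t$, and put $a_0=t-b_0$. Let $T$ be either of the sets

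$$[\lceil\ell/2\rceil,\ell-1],\qquad \{d\in[1,\ell-1]:L\nmid d\}.$$

Their sizes are $\lfloor\ell/2\rfloor$ and $\ell-\lceil\ell/L\rceil$. Both satisfy

$$d\in T\cap L\mathbb Z,\quad d'\in T\quad\Longrightarrow\quad d+d'\notin T\cup\{0\}. \tag{V.1}$$

Let $w$ be the indicator of $b_0+(T\cup\{0\})$. For $\xi\in\mathbb C^T$, define two signals by

$$x_\pm[a_0]=1,\qquad x_\pm[a_0-d]=\pm\xi_d\quad(d\in T),$$

with all other entries equal to zero.

A section $t+d$ with $d\ne0$ involves the entry at $a_0$ only if $d\in T\cap L\mathbb Z$. By (V.1), it then involves no other nonzero entry. Thus every section other than $t$ is the same, up to sign, for $(x_+,w)$ and $(x_-,w)$. In section $t$, the two intensities differ by

$$4\operatorname{Re}\sum_{d\in T}\xi_d\eta^{-d}.$$

This is an injective real linear function of $\xi$. If $|\Omega_t|<2|T|$, then it vanishes on $\Omega_t$ for some $\xi\ne0$, and the design is not universal.

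Finally, for $L=1$ we have $\sum_t\ell_t=NW$. Hence the size of a universal design is at least $\sum_t(\ell_t-1)=(N-1)(W-1)$. ∎

### C. Proof of Proposition IV.1

We may assume that $E\neq\emptyset$, so that $\rho\ge1$. Let $P^E\subset P$ and $Q^E\subset Q$ be the sets of endpoints of the edges in $E$. For a residue $r$ modulo $L$, put

$$P_r=\{a\in P^E:a\equiv-r\},\qquad Q_r=\{b\in Q^E:b\equiv r\}.$$

Every $a\in P^E$ satisfies $t_0-W<a\le t_0+W/2$. Consequently, every element of $P_r\times Q_r$ is an edge. Also, each endpoint belongs to at most $v$ edges of $E$.

**Step 1: The moduli.** We claim that

$$\gamma\le Lu. \tag{V.2}$$

For a nonempty class, let $a^-=\min P_r$ and $b^+=\max Q_r$. The edges in $(\{a^-\}\times Q_r)\cup(P_r\times\{b^+\})$ have pairwise distinct sums. Hence the functionals of all but at most $u$ of them vanish on $\Gamma$. They span all the functionals of the class, because

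$$f_{(a,b)}=f_{(a^-,b)}+f_{(a,b^+)}-f_{(a^-,b^+)}.$$

Summing over the classes proves (V.2).

**Step 2: A bound for many sections.** We claim that

$$\rho\le8Lu+8\sqrt{vW}\qquad\text{if }v\ge2. \tag{V.3}$$

As in Freiman's lemma [15], the idea is that a large rank forces many distinct sums.

One of the families $\{\varphi(a):a\in P^E\}$ and $\{\psi(b):b\in Q^E\}$ has rank at least $\rho/2$. The argument is symmetric, so assume that it is the first. Choose $P'\subset P^E$ with $|P'|\ge\rho/2$ such that the functionals $\varphi(a)$, $a\in P'$, are independent.

Since $|Q_r|\ge|P_r|/v$, we can choose $Q'_r\subset Q_r$ of size $q_r=\lceil|P'\cap P_r|/v\rceil$. The union $Q'$ of these sets has at most $|P'|/2+L$ elements. Hence there is $P''\subset P'$ with

$$|P''|\ge|P'|-|Q'|\ge\rho/4-L$$

such that the $\varphi(a)$, $a\in P''$, are independent modulo the span of $\{\psi(b):b\in Q'\}$. Put $p_r=|P''\cap P_r|$.

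Consider the edges in $\bigcup_r(P''\cap P_r)\times Q'_r$. Two distinct such edges with the same sum have different first coordinates, and therefore different functionals. By the definition of $\Phi$, their common sum lies in $U$. For each $b$, at most $u$ values of $a$ satisfy $a+b\in U$. Counting the edges with sum outside $U$ gives

$$\sum_r(p_r-u)_+\,q_r\le|I^+|\le4W/L .$$

Since $q_r\ge p_r/v$, we obtain $\sum_r(p_r-u)_+^2\le4vW/L$. The Cauchy–Schwarz inequality yields $|P''|\le Lu+2\sqrt{vW}$, and (V.3) follows.

**Step 3: A bound for few sections.** Let $\delta\le W/2$ be the diameter of $V$, and let $\kappa=v(v+1)/2$. We claim that, for $0<\varepsilon\le1$,

$$\rho\le\sqrt{\kappa\,(W+\delta/2+\varepsilon W)}+36v^2L/\varepsilon. \tag{V.4}$$

The proof adapts the counting argument of Erdős and Turán [10].

Choose edges $e_i=(a_i,b_i)\in E$, $1\le i\le\rho$, with independent functionals. Put $\tau_i=a_i+b_i\in V$ and $c_i=b_i-\tau_i/2$. The numbers $c_i$ lie in a real interval of length $\Lambda=W+\delta/2$.

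Call an ordered pair $(i,j)$ *matched* if $b_i\equiv b_j\pmod L$. In that case, $(a_i,b_j)$ and $(a_j,b_i)$ are edges, and their sums are the two numbers

$$\tau_{ij}^\pm=\frac{\tau_i+\tau_j}2\pm|c_i-c_j|.$$

Call a matched pair *exceptional* if one of these sums lies in $U$. This includes the pairs with $i=j$. Given $i$ and the value of $a_i+b_j$, there are at most $v$ choices of $j$. Hence there are at most $2uv\rho$ exceptional pairs.

A matched pair that is not exceptional satisfies

$$f_{e_i}+f_{e_j}=f_{(a_i,b_j)}+f_{(a_j,b_i)}=\chi_{\tau_{ij}^+}+\chi_{\tau_{ij}^-}. \tag{V.5}$$

By independence, the left side determines $\{i,j\}$. Thus, among such pairs, $\{i,j\}$ is determined by the multiset $\{\tau_i,\tau_j\}$ and the distance $|c_i-c_j|$. There are $\kappa$ possible multisets. For each of them, the distances all lie in $L\mathbb Z$ or all lie in $L/2+L\mathbb Z$. With $h=\varepsilon W$, it follows that

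$$
\sum_{(i,j)\text{ matched}}(h-|c_i-c_j|)_+
\le2uv\rho h+2\kappa\sum_{k\ge0}(h-kL)_+
\le\frac{\kappa h^2}L+12v^2\rho h. \tag{V.6}
$$

Here we used $\sum_{k\ge0}(h-kL)_+\le h+h^2/(2L)$, together with $u\le5v$, $\kappa\le v^2$ and $\rho\ge1$.

For $z\in\mathbb R$, let $g_r(z)$ be the number of indices $i$ with $b_i\equiv r$ and $c_i\in[z,z+h)$. The left side of (V.6) equals $\sum_r\int g_r^2$. The functions $g_r$ are supported in a common interval of length $\Lambda+h$, and $\sum_r\int g_r=\rho h$. By Cauchy–Schwarz,

$$\sum_r\int g_r^2\ge\frac{\rho^2h^2}{L(\Lambda+h)}.$$

Since $\Lambda+h\le3W$, the two estimates give

$$\rho^2\le\kappa(\Lambda+h)+36v^2L\rho/\varepsilon,$$

which implies (V.4).

**Step 4: The first two assertions.** Recall that $D\le\gamma+\rho$. If $v\ge100$, then (V.2) and (V.3) give

$$D\le v(45L+0.8\sqrt W).$$

If $2\le v<100$, then $\kappa\le3v^2/4$. With $\varepsilon=0.01$, the square root in (V.4) is at most

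$$v\sqrt{0.75\cdot1.26\,W}<0.98\,v\sqrt W.$$

Together with (V.2), this proves the first assertion, with $C_0=4\cdot10^5$.

If $v=1$, then $\kappa=1$ and $\delta=0$, so $D\le(1+\varepsilon)\sqrt W+41L/\varepsilon$. Taking $\varepsilon=\min\{1,L^{1/2}W^{-1/4}\}$ proves the second assertion.

**Step 5: An isolated section with $L=1$.** Now $V=\{t_0\}$, and admissibility says that distinct points of $U$ are more than $W/2$ apart. Write $f_b$ for the functional of the edge $(t_0-b,b)\in E$. As in (V.5),

$$f_b+f_{b'}=\chi_{t_0+d}+\chi_{t_0-d}\qquad\text{if } d=|b-b'|\text{ and }t_0\pm d\notin U. \tag{V.7}$$

Let $B\subset Q^E$ index a basis of the span of these functionals. We claim that $B$ is a Sidon set. Otherwise, it contains elements $b_1<b_2\le b_3<b_4$ with

$$b_2-b_1=b_4-b_3=d.$$

Then $2d<W$, so $t_0\pm d\notin U$. By (V.7), $f_{b_1}+f_{b_2}=f_{b_3}+f_{b_4}$, contradicting independence. Hence $\rho\le F(W)$, and (IV.1) gives $\rho^\circ\le F(W)-1$.

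If $|E|\le10$, then $D\le20$. Suppose that $|E|\ge11$. The set $U$ has at most one point in each of $(t_0-W,t_0)$ and $(t_0,t_0+W)$. Therefore (V.7) applies to all but at most two positive distances $d<W$. Each element of $Q^E$ thus excludes at most five elements as partners, counting itself.

It follows that every $b\in Q^E$ belongs to a triple $b,b',b''$ to all three pairs of which (V.7) applies. On $\Gamma$ we get

$$f_b+f_{b'}=f_b+f_{b''}=f_{b'}+f_{b''}=0,$$

and so $f_b=0$. Hence $\gamma=0$ and $D\le F(W)-1$. ∎

### D. Proof of Proposition IV.2

Step 3 below is the standard dimension count for generic measurements; compare [16], [17].

**Step 1: Localization.** Let $(x,w)\in\mathbb C^X\times\mathbb C^W$. We say that a tuple $\boldsymbol\eta=(\eta_{t,k})_{t\in I,\,1\le k\le K}$ *fails at $t_0$* for $(x,w)$ if there is a pair $(x',w')\in\mathbb C^X\times\mathbb C^W$ such that

- the set $U=\{t\in I^+:A'_t\ne A_t\}$ is admissible, and
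- $A'_t(\eta_{t,k})=A_t(\eta_{t,k})$ for all $t\in V$ and all $k$.

This condition is semialgebraic in $(x,w,\boldsymbol\eta)$. It does not involve $N$, and it is the same for all $t_0$ up to translation. To apply it near the end of a signal, we also assign frequencies to the finitely many identically zero sections that occur in some $I$. These frequencies are discarded afterwards.

Suppose that a design is insufficient for a pair in $\mathbb C^N\times\mathbb C^W$. Take a competing pair with the same measurements and a different trace. Choose a closed interval of length $W/2$ containing as many differing sections as possible, and slide it to the right until its left endpoint $t_0$ is a differing section. Then the design fails at $t_0$. It is therefore enough to exclude failure at each $t_0$.

**Step 2: The dimension of the competing intensities.** Fix $(x,w)$. A vector of given length is determined by its Fourier intensity up to a unimodular factor and finitely many choices. Indeed, the associated polynomial is determined up to a unimodular factor, a power of the variable, and reflections of its roots in the unit circle [8].

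Classify the competing pairs $(x',w')$ with admissible $U$ by the set $U$, their supports $P,Q$, and the $S^1$-orbits of their sections $y'_t$ for $t\in I^+\setminus U$. There are finitely many classes, and each is semialgebraic.

Fix a class and a member $(x',w')$ of it. Every other member has entries

$$x'[a]e^{\alpha(a)+\iota\varphi(a)},\qquad w'[b]e^{\beta(b)+\iota\psi(b)}\qquad(a\in P,\ b\in Q),$$

where $(\alpha,\beta)\in\Gamma$, and $(\varphi,\psi)$ satisfies the equations defining $\Phi$ modulo $2\pi$. The solutions of these congruences form a countable union of translates of $\Phi$.

The intensities in $V$ are smooth functions of the numbers $\alpha(a)+\beta(b)$, $(a,b)\in E$, and of the differences of the numbers $\varphi(a)+\psi(b)$ within each section of $V$. For each translate of $\Phi$, these quantities range over an affine space of dimension $\gamma+\rho^\circ=D$. Hence the semialgebraic set $Z$ of all tuples $(A'_t)_{t\in V}$ arising from the class has dimension at most $D$.

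**Step 3: A fixed pair.** Consider the set of all $\big((A'_t)_{t\in V},(\eta_{t,k})_{t\in V,\,k\le K}\big)$ in $Z\times(S^1)^{Kv}$ that satisfy $A'_t(\eta_{t,k})=A_t(\eta_{t,k})$ for all $t\in V$ and all $k$.

Each $A'_t-A_t$, $t\in V$, is a nonzero trigonometric polynomial. The projection of this set to $Z$ therefore has finite fibers, so the set has dimension at most $D<Kv$. Its projection to $(S^1)^{Kv}$ is a null set.

Taking the union over the classes, the tuples that fail at $t_0$ for $(x,w)$ form a null set. By Step 1, this proves the first property in Definition II.2.

**Step 4: All supports, and the Fourier grid.** Fix a coordinate subspace of $\mathbb C^X\times\mathbb C^W$. Consider the tuples $\boldsymbol\eta$ that fail at $t_0$ for a set of pairs of positive measure in this subspace. These tuples form a semialgebraic set, which is null by Step 3 and Fubini's theorem.

There are finitely many coordinate subspaces. Hence one nonzero trigonometric polynomial $g$, depending only on $W,L,K$, vanishes on all these sets of tuples. Put

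$$G=\prod_{t_0}g\big((\eta_{t,k})_{t\in L\mathbb Z\cap[t_0,\,t_0+W/2],\ k\le K}\big),$$

where $t_0$ runs over the sections.

Suppose that $G$ does not vanish at a design. By Step 1, in every coordinate subspace of $\mathbb C^N\times\mathbb C^W$, the pairs for which the design is insufficient lie in a null semialgebraic set. So the design is support-generic. Since $G\ne0$ almost everywhere, the second property follows.

Each variable occurs in at most $W$ factors of $G$. Thus the degree of $G$ in each variable is bounded by a number $d=d(W,L,K)$ independent of $N$. If $N>2d$, then $G$ cannot vanish at all tuples of $N$th roots of unity. This proves the third property. ∎

### E. Proof of the upper bounds in Theorems III.1 and III.2

Let $L=1$. By (III.1), there is $W_0$ such that $F(W)>0.98\sqrt W+C_0>20$ for all $W\ge W_0$. Parts 1 and 3 of Proposition IV.1 then give $D<F(W)\,v$ for all supports and all admissible $U$. Proposition IV.2 completes the proof of Theorem III.1.

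For general $L$, parts 1 and 2 of Proposition IV.1 give $D<Kv$ with

$$K=\big\lceil\sqrt W+(C_0+1)(L+L^{1/2}W^{1/4})\big\rceil.$$

Proposition IV.2 completes the proof of Theorem III.2. ∎

## Appendix

### A. Background on semialgebraic sets

A set is semialgebraic if it is a finite Boolean combination of sets defined by real polynomial inequalities. We use the following standard facts; see [18].

- Sets defined from semialgebraic sets by quantifiers over real variables are semialgebraic, over the same field of coefficients. A finite semialgebraic subset of $\mathbb R$ consists of numbers algebraic over that field.
- Semialgebraic maps do not increase dimension, and those with finite fibers preserve it.
- A semialgebraic set is a finite union of smooth manifolds. Hence it has positive measure exactly when it has nonempty interior. If it is covered by countably many smooth images of $\mathbb R^D$, then its dimension is at most $D$.
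- A semialgebraic set has the same dimension as its Zariski closure. Hence a null semialgebraic subset of a real vector space, or of a torus, lies in the zero set of a nonzero polynomial, or trigonometric polynomial, respectively.

### B. Proof of Proposition III.5

We attach a generic block to the signals constructed in Sections V-A and V-B. The block makes the pair identifiable from its trace without affecting the obstruction.

Reversing both $x$ and $w$ exchanges the sections $t$ and $N+W-2-t$ and conjugates the frequencies. We may therefore assume that $t\le(N+W-2)/2$.

The support $Q$ of the window is the Sidon set $S$ in the first case, and $\{0\}\cup[\lceil W/2\rceil,W-1]$ in the second. In both cases:

- $\min Q=0$ and $\gcd Q=1$;
- the only representation of $b\in Q\setminus\{0\}$ as a difference of elements of $Q$ is $b-0$;
- the signal is supported in $t-Q$, and $x[t]\ne0$.

Put $\sigma=\max Q$ and

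$$J=[j_0,j_1],\qquad j_0=t+\sigma,\qquad j_1=j_0+3W-1.$$

Since $N\ge9W$, we have $J\subset[0,N-1]$. Let $\mathbb F$ be the field generated by the real and imaginary parts of the entries of the original pair. Give $x$ additional entries on $J$ whose real and imaginary parts are algebraically independent over $\mathbb F$. Almost every choice has this property.

No section involves both an entry in $J$ and an entry $x[t-b]$ with $b>0$, since their distance exceeds $\sigma$. The competing signals of Sections V-A and V-B differ from $x$ only in the latter entries. After the same block is attached to them, they still have the same measurements as $(x,w)$ and a different trace. It remains to show that $(x,w)$ is identifiable. Let $(x',w')$ have the same trace as $(x,w)$.

**Step 1: The moduli.** The intensity $A_{n+b}$ leaves finitely many possibilities for $|x'[n]w'[b]|^2$. This number is therefore algebraic over the field generated by the real and imaginary parts of the coefficients of $A_{n+b}$.

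For $i=0,1$, we have $A_{j_i}\ne0$, so $x'[n_i]\ne0$ for some $n_i\in[j_i-W+1,j_i]$. Let $m=\min\operatorname{supp}w'$. For every $b\in[0,W-1]$, the ratio

$$\frac{|w'[b]|^2}{|w'[m]|^2}=\frac{|x'[n_i]w'[b]|^2}{|x'[n_i]w'[m]|^2}$$

is algebraic over the extension of $\mathbb F$ generated by the real and imaginary parts of the entries

$$x[n],\qquad n\in J\cap[j_i-2W+2,\ j_i+W-1].$$

For $i=0$ and $i=1$, these sets of entries are disjoint. By algebraic independence, the ratio is algebraic over $\mathbb F$ itself.

Write $R_x(z)=\sum_n|x[n]|^2z^n$, and define $R_w$, $R_{x'}$ and $R_{w'}$ in the same way. Comparing the constant coefficients of all the intensities gives

$$R_xR_w=R_{x'}R_{w'}.$$

All roots of $z^{-m}R_{w'}$ are nonzero and algebraic over $\mathbb F$. No such number is a root of $R_x$, since $|x[j_1]|^2$ is transcendental over the field generated by $\mathbb F$ and the other coefficients. Hence $z^{-m}R_{w'}$ divides $R_w$, which has degree $\sigma$.

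The coefficient of $\eta^\sigma$ in $A_{t+\sigma}$ is nonzero, so the support of $w'$ has diameter at least $\sigma$. Thus $z^{-m}R_{w'}$ is a constant multiple of $R_w$. After opposite shifts and a rescaling, we have $|w'|=|w|$ and $|x'|=|x|$ entrywise.

**Step 2: The phases.** Write $x'[n]=\lambda[n]x[n]$ and $w'[b]=\mu[b]w[b]$ on the supports, with unimodular $\lambda$ and $\mu$. For $b\in Q\setminus\{0\}$, the coefficient of $\eta^b$ in $A_n$ is $x[n]w[0]\overline{x[n-b]w[b]}$. Hence

$$\lambda[n]\mu[0]=\lambda[n-b]\mu[b]\qquad\text{whenever }x[n]x[n-b]\ne0. \tag{B.1}$$

It follows that the sequence $\lambda[n+1]/\lambda[n]$, $j_0\le n<j_1$, has every $b\in Q\setminus\{0\}$ as a period. By the theorem of Fine and Wilf [19], a sequence of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$. Our sequence has length $3W-1$, and $\gcd Q=1$, so it is constant.

Thus $\lambda[n]=c\zeta^n$ on $J$, and (B.1) gives $\mu[b]=\mu[0]\zeta^b$ on $Q$. Taking $(n,b)=(t+\sigma,\sigma)$ in (B.1) extends the formula for $\lambda$ to the index $t$. Taking $n=t$ then extends it to the rest of the support of $x$. Hence $(x,w)$ is identifiable. ∎

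## References

[1] T. Bendory, D. Edidin and Y. C. Eldar, "Blind phaseless short-time Fourier transform recovery," *IEEE Trans. Inf. Theory*, vol. 66, no. 5, pp. 3232–3241, 2020.

[2] T. Bendory, C.-Y. Cheng and D. Edidin, "Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform," arXiv:2112.02836.

[3] T. Bendory, P. Sidorenko and Y. C. Eldar, "On the uniqueness of FROG methods," *IEEE Signal Process. Lett.*, vol. 24, no. 5, pp. 722–726, 2017.

[4] M. Kech and F. Krahmer, "Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems," *SIAM J. Appl. Algebra Geom.*, vol. 1, 2017.

[5] J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli, "Phase retrieval for sparse signals: Uniqueness conditions," arXiv preprint, 2013.

[6] Y. C. Eldar, P. Sidorenko, D. G. Mixon, S. Barel and O. Cohen, "Sparse phase retrieval from short-time Fourier measurements," *IEEE Signal Process. Lett.*, vol. 22, no. 5, pp. 638–642, 2015.

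[7] A. Fannjiang and P. Chen, "Blind ptychography: Uniqueness and ambiguities," arXiv:1806.02674.

[8] R. Beinert and G. Plonka, "Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes," *J. Fourier Anal. Appl.*, vol. 21, no. 6, pp. 1169–1198, 2015.

[9] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, 1938.

[10] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.

[11] R. M. Roth, "Maximum-rank array codes and their application to crisscross error correction," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[12] M. A. Forbes and A. Shpilka, "On identity testing of tensors, low-rank recovery and compressed sensing," in *Proc. STOC*, 2012.

[13] B. Hendrickson, "Conditions for unique graph realizations," *SIAM J. Comput.*, vol. 21, 1992.

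[14] J. Milnor, *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

[15] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[16] R. Balan, P. Casazza and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, vol. 20, no. 3, pp. 345–356, 2006.

[17] N. Dym and S. J. Gortler, "Low dimensional invariant embeddings for universal geometric learning," arXiv preprint, 2022.

[18] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[19] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.
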